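# Worst-Case Deadline Failure Probability Analysis with Job Abortion Is NEXP-Complete for Six Fixed-Priority Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The critical instant reduces classical fixed-priority analysis to a single release pattern. With random execution times that pattern is no longer the worst one, and recent work bounds the *Worst-Case Deadline Failure Probability* (WCDFP) without identifying a replacement. We determine the complexity of the problem for one processor, discrete time, independent execution times, constrained deadlines, an arbitrary given priority order, and jobs that are aborted at their deadlines. Deciding whether the WCDFP exceeds a threshold is NEXP-complete. Already for six tasks and any fixed $0<\varepsilon<1/2$, it is NEXP-hard and strongly NP-hard to distinguish $\mathrm{WCDFP}\le\varepsilon$ from $\mathrm{WCDFP}\ge1-\varepsilon$. Hence no polynomial-time analysis can make this distinction. Unless NEXP = PSPACE, even nearly worst-case release patterns cannot always be described by polynomial-size circuits. The hard task sets are not deadline-monotonic and abort higher-priority jobs frequently. For a fixed number of tasks, removing either these abortions or the randomness makes the problem solvable in pseudo-polynomial time.

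## I. Introduction

Probabilistic scheduling analysis describes execution times by distributions and asks how likely a job is to be late. This fits safety standards that prescribe tolerable failure rates. The release times of sporadic tasks are not known in advance, so the quantity to be certified is the largest miss probability over all legal release patterns, the WCDFP.

In classical analysis, the critical instant theorem [1] settles the corresponding maximization: all tasks release together and then as often as they can. Chen et al. [2] showed that this pattern can underestimate the WCDFP, and gave two safe bounds. Liu et al. [3] obtained much more precise bounds in their experiments by accounting for every possible start of the busy period. Two questions lie behind this line of work. Which pattern replaces the critical instant? How close to the true WCDFP can an efficient analysis come?

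We answer both questions negatively for the general model of [3], in which time is discrete, the priority order is arbitrary and late jobs are aborted.

- Deciding whether the WCDFP exceeds a threshold is NEXP-complete. With six tasks, it is NEXP-hard and strongly NP-hard to tell a WCDFP of at most $10^{-9}$ from one of at least $1-10^{-9}$ (Theorem 3). This excludes polynomial-time algorithms without any complexity assumption.
- Unless NEXP = PSPACE, no polynomial-size circuit description of release patterns always comes within $1/4$ of the WCDFP (Theorem 4).
- For a fixed number of tasks, the WCDFP can be computed in pseudo-polynomial time if execution times are deterministic, or if no higher-priority job can be aborted (Theorem 5).

The proof uses the release pattern as a very long memory. Two short tasks store one bit per period in the order of their releases. Two long jobs finish at unpredictable times, and the work that they cause to be aborted tests a random pair of these bits. A pattern chosen in advance has to do well on all the tests at once.

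The construction needs a priority order that is not deadline-monotonic, frequent abortions, and one task with many possible execution times. We make no claim for rate-monotonic or deadline-monotonic priorities, implicit deadlines, or dense time.

## II. System Model and Definitions

We use the model of [3]. Time is discrete, and *slot* $t$ is the interval $[t,t+1)$. Tasks $\tau_1,\dots,\tau_n$, indexed by decreasing priority, share one preemptive processor. Task $\tau_i=(\mathcal C_i,D_i,T_i)$ has relative deadline $D_i$ and minimum inter-arrival time $T_i\ge D_i$. The distribution $\mathcal C_i$ is a list of positive integers with rational probabilities. Every job of $\tau_i$ draws its execution time independently from $\mathcal C_i$.

A *release time pattern* $\xi$ gives each $\tau_i$ a finite or infinite sequence of release times, at least $T_i$ apart. It does not depend on the execution times. The *window* of a job of $\tau_i$ released at $r$ is $[r,r+D_i)$. A job that is unfinished at the end of its window misses its deadline and is aborted. We write $\mathrm{DFP}^\xi_{k,j}$ for the probability that this happens to job $j$ of $\tau_k$.

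**Definition 1.** $\mathrm{WCDFP}_k=\max_\xi\max_j\mathrm{DFP}^\xi_{k,j}$.

**Definition 2.** The *threshold problem* asks whether $\mathrm{WCDFP}_k$ exceeds a given rational number. For a fixed rational $\varepsilon\in(0,1/2)$, the *$\varepsilon$-gap problem* asks whether $\mathrm{WCDFP}_k\ge1-\varepsilon$, under the promise that otherwise $\mathrm{WCDFP}_k\le\varepsilon$.

Numbers are written in binary. *Strongly NP-hard* means NP-hard even when all integers, including numerators and denominators, are written in unary. NEXP is nondeterministic exponential time. It strictly contains P by the time hierarchy theorem.

## III. Review of Existing Results

Early analyses such as [4] considered only synchronous release. An example from [3] shows why this is unsafe. Let $\tau_1$ have $D_1=T_1=6$ and execute for $2$ or $5$ with equal probability. Let $\tau_2$ have $D_2=T_2=5$ and execute for $3$. Under synchronous release, $\tau_2$ misses with probability $1/2$. If it is released four slots later, it overlaps two jobs of $\tau_1$ and misses with probability $3/4$.

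The analyses of [2] restore safety by enlarging the workload. The analysis of [3] bounds the miss probability separately for each start of the busy period. None of them determines the maximum in Definition 1.

The lower bounds that we know of are inherited from simpler problems. Deterministic fixed-priority schedulability is NP-hard [5], and computing a tail probability of a sum of independent variables is #P-hard [6]. Both reductions use many tasks or variables, and both problems have pseudo-polynomial algorithms. One might therefore hope, as the example suggests, to find the WCDFP of a small task set by searching over release offsets. We show that this works in the absence of higher-priority abortions and, unless P = NP, fails in general.

## IV. New Analysis

We first prove membership in NEXP. We then introduce a hard problem about sets of integers, and encode it in the expected idle time of five tasks. The sixth task is added in Section V.

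### A. Preparation

Windows of the same task are disjoint, so the schedule obeys the following rule.

**(S)** A job of $\tau_i$ with execution time $c$ takes the first $c$ slots of its window that $\tau_1,\dots,\tau_{i-1}$ leave unused. If there are fewer than $c$, it takes all of them and misses its deadline.

Let $\Delta_i=D_1+\dots+D_i$. The next lemma corresponds to the bound on the start of the busy period in [2], [3].

**Lemma 1.** *Whether $\tau_1,\dots,\tau_i$ leave slot $t$ unused is determined by their jobs released in $(t-\Delta_i,t]$.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. By (S), whether $\tau_i$ uses slot $t$ depends on its job released in $(t-D_i,t]$, if any, and on which slots of that interval are left by $\tau_1,\dots,\tau_{i-1}$. The induction hypothesis applies to each of these slots. ∎

**Theorem 1.** *Let $c_i^{\max}$ be the largest value of $\mathcal C_i$. Under a given pattern, the miss probability of a job of $\tau_k$ can be computed exactly in time polynomial in the input length, $\Delta_k$ and $\prod_{i\le k}(c_i^{\max}+1)$. The threshold problem is in NEXP.*

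*Proof.* Let the job be released at $r$. By Lemma 1 we may delete all jobs released outside $[r-\Delta_{k-1},r+D_k)$. We pass through this interval slot by slot, maintaining the joint distribution of the remaining execution times of $\tau_1,\dots,\tau_k$. There are at most $k\Delta_k$ jobs, so the lengths of the rational numbers also stay within the stated bound. For the threshold problem, we guess the releases in the interval and run this computation. ∎

### B. Sets of Integers with Forbidden Distances

This subsection supplies the starting point of the reduction. It combines periodically specified formulas [7] with a labeling by distinct sums, as used for circulant graphs in [8]. We claim no novelty for these tools.

A *periodic formula* $\Phi$ is a conjunction of $m\ge3$ clauses with three literals each. A literal is $X_a(j+o)$ or its negation, where $a$ is a name and $o\ge0$ is an offset written in binary. Substituting an integer $j$ gives an ordinary formula $\Phi(j)$. Given $\Phi$ and an integer $N\ge 1$, consider two cases.

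- **Yes:** some assignment with period $N$ satisfies $\Phi(j)$ for all $j\in\mathbb Z$.
- **No:** no assignment satisfies $\Phi(j)$ for $2N$ consecutive values of $j$.

**Lemma 2.** *Distinguishing these cases is NEXP-hard. It is NP-hard when $N=1$ and all offsets are zero.*

*Proof.* The second problem is 3SAT. For the first, we use the following NEXP-complete problem [9, Section 6.1]. The input is a finite set of tiles, horizontal and vertical compatibility relations, and a word of $b$ tiles. The question is whether the $2^b\times2^b$ torus has a compatible tiling whose first row begins with that word.

Put $N=4^b$ and number the cells row by row from zero. Position $j$ carries variables for a tile and for a counter $c(j)$ modulo $N$. The formula $\Phi(j)$ states that:

- $c(j+1)=c(j)+1$, and the tiles at $j$ and $j+N$ are equal;
- the tile at $j$ is valid, and is letter $c(j)$ of the word if $c(j)<b$;
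- it is vertically compatible with the tile at $j+2^b$;
- it is horizontally compatible with the tile at $j+N+1-2^b$ if cell $c(j)$ ends a row, and with the tile at $j+1$ otherwise.

A circuit of polynomial size checks these conditions. One extra variable per gate turns it into clauses.

A tiling gives an $N$-periodic satisfying assignment. Conversely, $2N$ consecutive satisfied positions include $N$ consecutive ones with counters $0,\dots,N-1$. Their tiles are repeated on the next $N$ positions, so the compatibility conditions make them a tiling of the torus. ∎

For a set $\mathcal M$ of positive integers, call $S\subseteq\mathbb Z$ *$\mathcal M$-avoiding* if no two of its elements differ by a member of $\mathcal M$.

**Lemma 3.** *From $(\Phi,N)$ one can compute in polynomial time an integer $R$, a set $\mathcal M\subseteq[1,R]$ with at least two elements, and a rational $\alpha\in(0,1)$ such that the following holds for all $\ell\ge R$.*

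- *In the Yes case, one $\mathcal M$-avoiding set has at least $(\alpha+1/R)\ell$ elements among any $\ell$ consecutive integers.*
- *In the No case, every $\mathcal M$-avoiding set has at most $(\alpha-1/R)\ell$ elements among any $\ell$ consecutive integers.*

*The value of $R$ is polynomial in $m$, $N$ and the largest offset.*

*Proof.* Label the literal occurrences $1,\dots,3m$, and let $\mathrm{cl}(u)\in\{0,\dots,m-1\}$ be the clause of label $u$. Put
$$g(u)=u+28m^2u^2+(28m^2)^2u^3,\qquad G=g(3m),\qquad Q=8G.$$
A sum of three values of $g$ determines the first three power sums of the labels, and hence their multiset. It follows that a sum of two values also determines its labels. Define
$$A_j=\{jQ+g(v)-g(u):\ \mathrm{cl}(v)\equiv\mathrm{cl}(u)+j\pmod m\}.$$
The set $\mathcal M$ consists of two kinds of numbers:

1. all integers in $[1,3Q+3G]$ outside $A_1\cup A_2\cup A_3$;
2. the number $jQ+g(v)-g(u)$, whenever $u$ and $v$ have the same name, opposite signs and offsets $o_u,o_v$, and $j=(o_u-o_v)m+\mathrm{cl}(v)-\mathrm{cl}(u)$ is positive.

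Give clause $c$ of $\Phi(i)$ the index $im+c$. In item 2, $j$ is exactly the difference of indices at which $u$ and $v$ contradict each other.

*Yes case.* Choose a true literal $u_j$ in the clause with index $j$, and let $S=\{jQ+g(u_j):j\in\mathbb Z\}$. A positive difference in $S$ lies in $A_1\cup A_2\cup A_3$ or is at least $4Q-G>3Q+3G$. Thus it is not of the first kind. If it were of the second kind, uniqueness of sums of two values would identify the two chosen literals as a contradictory pair. So $S$ is $\mathcal M$-avoiding. It has at least $\ell/Q-2$ elements among any $\ell$ consecutive integers.

*No case.* Let $S$ be an $\mathcal M$-avoiding subset of $\ell$ consecutive integers. A gap between neighboring elements is either in $A_1$, in which case we call it *short*, or at least $2Q-G$. A short gap $Q+g(v)-g(u)$ determines the pair $(u,v)$.

Two successive short gaps $(u_1,v_1),(u_2,v_2)$ have their sum in $A_2$. Hence $\{v_1,v_2,a\}=\{u_1,u_2,b\}$ as multisets, for some labels $a,b$. Since $u_i\ne v_i$, either $v_1=u_2$ (*forward*) or $v_2=u_1$ (*backward*).

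The direction cannot change within three successive short gaps, whose sum is in $A_3$. Forward followed by backward means $v_1=u_2=v_3$, and gives $\{v_2,v_3,a\}=\{u_1,u_3,b\}$ for some $a,b$. Backward followed by forward means $u_1=v_2=u_3$, and gives $\{v_1,v_3,a\}=\{u_2,u_3,b\}$. In either equation, neither $v$ on the left is in the same clause as a $u$ on the right, because $m\ge3$. This is impossible.

Split $S$ into maximal runs of elements joined by short gaps. After reflecting a run if necessary, we can write it as a translate of $\{jQ+g(u_j)\}$, where $j$ ranges over consecutive indices and $\mathrm{cl}(u_j)\equiv j\pmod m$. By item 2, the literals $u_j$ can all be made true. Therefore a run has fewer than $n_0=3Nm$ elements.

If a run has $\nu$ elements, the next run starts at least
$$(\nu-1)Q-G+(2Q-G)\ \ge\ \nu Q\left(1+\tfrac1{2n_0}\right)$$
after its start. Counting the last run separately gives $|S|\le(1-\frac1{3n_0})\ell/Q+n_0$.

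Both claims now hold with $\alpha=(1-\frac1{6n_0})/Q$ and $R=\max\{\max\mathcal M,\ 12n_0^2Q\}$. ∎

### C. Storing Bits in a Release Time Pattern

Lemma 3 remains true when $R$ is increased, so we assume that $R$ exceeds a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute. Put
$$q=|\mathcal M|,\quad \Lambda=R^4,\quad K=24\Lambda,\quad \delta=K^{-3},\quad P=12K^{17},\quad p=\tfrac12\left(1-\tfrac1q\right).$$
Then $1/4\le p<1/2$. The five higher-priority tasks are as follows.

| Task | Execution time | $D_i$ | $T_i$ |
|---|---|---|---|
| $\tau_1$ | $7$ with probability $\delta$, otherwise $8$ | $8$ | $12$ |
| $\tau_2$ | $P/3$ | $P$ | $P$ |
| $\tau_3$ | $2$ with probability $\delta$, otherwise $1$ | $2$ | $10$ |
| $\tau_4$ | $3d-1$ with probability $\delta/q$ for each $d\in\mathcal M$, otherwise $P/3$ | $P/3$ | $P$ |
| $\tau_5$ | $2$ with probability $p$, otherwise $1$ | $2$ | $10$ |

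Task $\tau_1$ divides time into blocks, and $\tau_3,\tau_5$ store a bit in each block. The randomness of $\tau_1$ makes $\tau_2$ finish in an unpredictable block. A short job of $\tau_4$ then runs for about $d$ blocks, linking two bits at distance $d$. The long execution time of $\tau_4$ penalizes patterns that place its window elsewhere.

Fix an arbitrary pattern. A slot is *idle* if none of these five tasks uses it, and *open* if it lies in no window of $\tau_1$.

**Definition 3.** A *block* is the interval between two consecutive releases of $\tau_1$. It is *perfect* if it has length $12$ and its four open slots are the union of a window of $\tau_3$ and a window of $\tau_5$. Blocks are numbered in time order. We put $s_i=1$ if block $i$ is perfect and the window of $\tau_5$ comes first, and $s_i=0$ for every other integer $i$.

Because $T_3=T_5=10$, no further job of these two tasks can execute in a perfect block.

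The *background schedule* is the schedule of $\tau_1,\tau_3,\tau_5$ alone. For an interval $I$, let $v(I)$ be the expected number of its slots left by $\tau_1$, and $z(I)$ the expected number that are idle in the background schedule. Define
$$\kappa=\frac{2-p}{4+\delta}\in\left[\tfrac13,\tfrac12\right],\qquad x(I)=z(I)-\kappa v(I).$$
The additive quantity $x$ measures idle time in excess of the rate achieved by perfect blocks.

**Lemma 4.**

*(a) A perfect block $B$ has $x(B)=0$. Any other block has $x(B)\ge\delta|B|/60$.*

*(b) If $I$ begins at a release of $\tau_1$, then $x(I)\ge-\kappa(2+\delta)$.*

*(c) Every interval satisfies $x(I)\ge\delta\beta(I)/60-18$, where $\beta(I)$ counts the slots of $I$ that lie in no perfect block contained in $I$.*

*Proof.* Let $\mu=1-\kappa$, and let $w(I)$ be the expected work of $\tau_3,\tau_5$ in $I$ in the background schedule. Then $x=\mu v-w$. One job of each of these tasks has total expected execution time $2+p+\delta=\mu(4+\delta)$.

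(a) Consider an interval of length $12+j$, with $j\ge0$, whose only release of $\tau_1$ is at its start. It has $v=4+\delta+j$. Tasks $\tau_3,\tau_5$ can use only its last $j+5$ slots. These meet at most $\lceil(j+6)/10\rceil\le1+j/5$ windows of each task. Hence
$$x\ge\mu j(1-\delta)/5\ge j/11.\tag{1}$$
This proves (a) for $j\ge1$.

Let $j=0$. In a perfect block both jobs always complete, so $x=0$. If one of the two jobs is absent, then $x\ge1$. In the remaining case, their windows fail to cover the four open slots. With probability $(1-\delta)\delta p\ge\delta/5$, task $\tau_1$ needs $8$ and both jobs need $2$. At least one unit of their work is then not executed in the block, so $x\ge\delta/5$.

(b) By (a) we may remove the complete blocks of $I$, and assume that its only release of $\tau_1$ is at its start. If $|I|\ge12$, use (1). If $|I|=11$, then $v=3+\delta$ and $z\ge1-p\ge\kappa$. If $|I|\le10$, then $v\le2+\delta$ and $z\ge0$.

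(c) Cutting $I$ at the releases of $\tau_1$ gives complete blocks and at most two other pieces. A piece of length $\ell$ has $v\ge\ell-8$ and $w\le\mu(4+\delta)(\ell/10+1)$. Thus it has $x\ge\ell/4-9$. Adding the bounds from (a) proves the claim. ∎

We will also use the following intended patterns.

**Definition 4.** The *canonical pattern* of $S\subseteq\mathbb Z$ releases $\tau_1$ at $12i+2$, $\tau_2$ at $iP$, and $\tau_4$ at $iP+2P/3$, for all $i\ge0$. In a block containing a multiple of $P$, both $\tau_3$ and $\tau_5$ release at the first open slot. Every other block $i$ is made perfect, with $s_i=1$ exactly when $i\in S$.

This pattern is legal, since $\tau_3,\tau_5$ always release $8$ or $10$ slots after the start of a block.

### D. Bounding the Idle Time in a Frame

A *frame* is a window of $\tau_2$. Fix a frame of an arbitrary pattern, and shift time so that it is $[0,P)$. Task $\tau_1$ uses at most $2P/3$ of its slots, so the job of $\tau_2$ finishes at a random time $F\in[P/3,P]$. Tasks $\tau_1,\tau_2$ occupy all of $[0,F)$. Let $Y$ count the slots of the frame that these two tasks leave, and let $Z$ count its idle slots.

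At most one window of $\tau_4$ meets $[P/3,P)$. Call its job $J$. If there is none, let $J$ be a dummy job with an empty window. No other job of $\tau_4$ executes in the frame. The window of $J$ contains no slot before time $0$, so $J$ does not execute before $F$.

Let $Z_y$ be the value of $Z$ when the execution time of $J$ is set to $y$, where $y=0$ deletes $J$. Below, $f$ always denotes a possible value of $F$. Define
$$\Psi(f)=\frac1q\sum_{d\in\mathcal M}\mathbb E[Z_{3d-1}\mid F=f]-\kappa\,v([f,P))+\frac{1-\delta}{\delta}\,\mathbb E[Z_{P/3}\mid F=f].$$

**Lemma 5.** *We have*
$$\mathbb E[Z]/\delta=\kappa\,\mathbb E[Y]+\mathbb E[\Psi(F)],\qquad \mathbb E[Y]\ge\delta P/12,\tag{2}$$
$$\Psi(f)\ge\frac{\delta\,\beta([f,P))}{60}-4R+\frac{1-\delta}{\delta}\,\mathbb E[Z_{P/3}\mid F=f].\tag{3}$$

*Proof.* If $F=f$, then $\tau_1$ does not use slot $f-1$. It always uses the first seven slots of a window, so each of its windows that begins before $f$ ends by $f$. The event $F=f$ depends only on those jobs of $\tau_1$. Thus $\mathbb E[Y\mid F=f]=v([f,P))$. Conditioning on the execution time of $J$ now gives the identity in (2).

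Each of the eight positions in a window of $\tau_1$ occurs at most $P/12$ times in the frame. The expected work of $\tau_1$ there is at most $(8-\delta)P/12$, which gives the inequality in (2).

Job $J$ takes at most $y$ slots of the frame. By (S), its presence does not increase the work of $\tau_5$ in the frame, and decreases it by at most the number of slots taken. Hence
$$Z_0-y\le Z_y\le Z_0.\tag{4}$$
Without $J$, the schedule on $[f+2,P)$ is determined by jobs of $\tau_1,\tau_3,\tau_5$ released at or after $f$, because $D_3=D_5=2$. It agrees there with the background schedule, and these jobs are independent of the event $F=f$. Therefore $\mathbb E[Z_0\mid F=f]\ge z([f,P))-2$. Together with (4) and Lemma 4(c), this proves (3). ∎

In a canonical pattern, $\mathbb E[Y]=\delta P/12$. Also, $\tau_1$ leaves at most $5P/18+O(1)<P/3$ slots of $[0,2P/3)$. So the window of $J$ contains $[F,P)$, and $Z_{P/3}=0$.

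Call a slot of the frame *bad* if it lies in no perfect block contained in the frame. Call $f$ *regular* if $f+K\le P$ and $[f,f+K)$ contains no bad slot.

We next express $\Psi$ at regular times in terms of the bits. Number the open slots of a perfect block $i$ by $o=0,1,2,3$. Let $h$ be respectively $0,1,1,2$ if $s_i=0$, and $0,1,2,3$ if $s_i=1$. For $d\in\mathcal M$, put
$$a_0=s_{i+d-1},\qquad a_1=0,\qquad a_2=p\,s_{i+d}-1,\qquad a_3=s_{i+d}+p-2,$$
and define
$$\psi(i,o)=\kappa(o-2)+\frac1q\sum_{d\in\mathcal M}\bigl(a_h-(2-p)d\bigr).$$
For a time $t$, let $\psi(t)=\psi(i,o)$ if the first open slot at or after $t$ is open slot $o$ of a perfect block $i$. Otherwise let $\psi(t)=0$. We always have $|\psi|\le3R$.

**Lemma 6.** *If $f$ is regular and the window of $J$ contains $[f,f+K)$, then $\Psi(f)\ge\psi(f)-O(1/K)$. If the pattern is also canonical, then $\Psi(f)=\psi(f)+O(1/K)$.*

*Proof.* Condition on $F=f$, and let $f$ lie in block $i$. Since $\tau_1$ does not use slot $f-1$, slot $f$ is open or is the first slot of the block. In both cases $\psi(f)=\psi(i,o)$ for some $o$.

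Fix $d\in\mathcal M$, and let $f'$ be the end of block $i+R$. Write $Z_{3d-1}=U+V$, where $V$ counts the idle slots of the background schedule in $[f',P)$. The mean of $V$ is $z([f',P))$, and $|U|=O(R)$ by (4).

With probability $1-O(R\delta)$, all jobs of $\tau_1$ released in $[f,f')$ need $8$, and the jobs of $\tau_3$ in blocks $i,\dots,i+R$ need $1$. Conditioning on this event changes the mean of $U$ by $O(R^2\delta)$. We now assume that it occurs.

In each of these blocks, call the three open slots other than the first slot of $\tau_3$'s window *holes*. Number the holes $0,1,\dots,3R+2$ in time order. The window of $\tau_5$ in block $i+j$ consists of holes
$$3j+1-s_{i+j}\quad\text{and}\quad 3j+2-s_{i+j}.$$
The slots of $[f,f')$ left by $\tau_1,\tau_2,\tau_3$ are exactly the holes numbered $h$ or more. Indeed, $\tau_2$ has taken the open slots before $o$. If $o$ is the second slot of $\tau_3$'s window, the delayed job of $\tau_3$ takes it as well.

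Job $J$ therefore takes holes $h,\dots,b-1$, where $b=h+3d-1\le3R+2$. It finishes by $f'$, so $U$ is the number of idle slots in $[f,f')$. Let
$$L(b)=|\{j\ge0:\ 3j+2-s_{i+j}<b\}|.$$
Of the $R+1$ jobs of $\tau_5$, exactly $L(b)$ have no slot available, and $L(b+1)$ have fewer than two. Their expected work is $(1+p)(R+1)-L(b)-pL(b+1)$. The relevant values are:

| $b$ | $3d-1$ | $3d$ | $3d+1$ | $3d+2$ | $3d+3$ |
|---|---|---|---|---|---|
| $L(b)$ | $d-1+s_{i+d-1}$ | $d$ | $d$ | $d+s_{i+d}$ | $d+1$ |

Subtracting this work from the $3(R+1)-b$ remaining holes shows that $U$ has mean
$$(2-p)(R+1)-b+L(b)+pL(b+1)=(2-p)(R+1)-(2-p)d+a_h.$$
On the other hand, $\kappa\,v([f,f'))=(2-p)(R+1)-\kappa o+O(R\delta)$. After averaging over $d$, the first two terms of $\Psi(f)$ thus equal
$$\psi(f)+2\kappa+x([f',P))+O(R^2\delta).$$
The third term is nonnegative, so Lemma 4(b) gives the lower bound.

In a canonical pattern the third term is zero. The interval $[f',P)$ consists of perfect blocks followed by ten slots, of which the last two are always busy. Hence $x([f',P))=\delta-\kappa(2+\delta)$, which gives the equality. ∎

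We now show that the pattern cannot predict $F$. Call the frame *dense* if at least $P/100$ windows of $\tau_1$ lie in $[0,P/3)$. Let $F_0=F$. For $j\ge1$, let $F_j$ be the end of the $j$-th slot at or after $F$ that $\tau_1$ leaves. Put
$$\hat\psi=\frac1{4\Lambda}\sum_{j=0}^{4\Lambda-1}\psi(F_j).$$

**Lemma 7.** *In a dense frame, $\mathbb P(F=f)=O(K^{-7})$ for every $f$, and $\mathbb E[\psi(F)]=\mathbb E[\hat\psi]+O(1/K)$.*

*Proof.* Among the jobs of $\tau_1$ whose windows lie in $[0,P/3)$, let $B$ count those that need $7$. This variable is binomial with variance $\Omega(\delta P)=\Omega(K^{14})$. Its largest point probability is therefore $O(K^{-7})$. By unimodality, the total variation distance between $B$ and $B-j$ is $O(jK^{-7})$.

Condition on the execution times of all other jobs of $\tau_1$. The slots left by $\tau_1$ from time $P/3$ onward then form a fixed sequence $t_1<t_2<\cdots$. At time $P/3$, the job of $\tau_2$ has $u-B\ge1$ units remaining, for a constant $u$. Thus $F_j=t_{u-B+j}+1$.

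This makes $F$ an injective function of $B$, which proves the first claim. It also gives $|\mathbb E[\psi(F_j)]-\mathbb E[\psi(F)]|=O(RjK^{-7})$, which proves the second. ∎

Define
$$c_0=-\frac\kappa2-\frac14-\frac{2-p}{q}\sum_{d\in\mathcal M}d,\qquad \sigma_i=\frac1\Lambda\sum_{j=i}^{i+\Lambda-1}s_j\Bigl(1-\sum_{d\in\mathcal M}s_{j+d}\Bigr).$$
The score $\sigma_i$ rewards each $1$ and penalizes each pair of $1$s at a forbidden distance.

**Lemma 8.** *If $f$ is regular and lies in block $i$, then*
$$\mathbb E[\hat\psi\mid F=f]=c_0-\frac{\sigma_i}{4q}+O(R^{-3}).$$

*Proof.* With probability $1-O(K\delta)$, every job of $\tau_1$ released in $[f,f+K)$ needs $8$. Then $\hat\psi$ is the average of $\psi$ over the next $4\Lambda$ open slots. Up to three slots at either end, these are the open slots of blocks $i,\dots,i+\Lambda-1$. The two approximations cost $O(RK\delta+R/\Lambda)=O(R^{-3})$.

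For a perfect block $j$, the four values of $a_h$ sum to $a_0+a_2+s_ja_3$. Hence
$$\sum_{o=0}^3\psi(j,o)=4c_0+\frac1q\sum_{d\in\mathcal M}\bigl(s_{j+d-1}+p\,s_{j+d}+(p-2)s_j+s_js_{j+d}\bigr).$$
Sum this over the $\Lambda$ blocks. In the linear terms, replacing $s_{j+d-1}$ and $s_{j+d}$ by $s_j$ changes the total by $O(R)$. The coefficient of $s_j$ becomes $2p-1=-1/q$. Dividing by $4\Lambda$ completes the proof. ∎

Put
$$c^*=c_0-\frac{\alpha}{4q},\qquad \gamma=\frac1{8R^2},\qquad z^*=\delta\Bigl(\frac{\kappa\delta P}{12}+c^*\Bigr).$$
Then $-3R\le c^*<0$ and $z^*>0$. Since $q\le R$, we also have $1/(4qR)\ge2\gamma$.

**Theorem 2.** *In the Yes case, some canonical pattern has $\mathbb E[Z]\le z^*-\delta\gamma$ in every frame. In the No case, every frame of every pattern has $\mathbb E[Z]\ge z^*+\delta\gamma$.*

*Proof. Yes case.* Take the canonical pattern of the set from Lemma 3. Its frames are dense. A value $f$ that is not regular lies within $K+10$ of $P$, and has $|\Psi(f)|=O(K)$. By Lemma 7, these values contribute $O(1/K)$ to the expectations below.

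If $f$ is regular and lies in block $i$, then $\sigma_i\ge\alpha+1/R$. Lemmas 6–8 give
$$\mathbb E[\Psi(F)]\le c^*-2\gamma+O(R^{-3})\le c^*-\gamma.$$
The claim follows from (2) and $\mathbb E[Y]=\delta P/12$.

*No case.* Suppose first that the frame is not dense. Then $\tau_1$ uses at most $8P/100+4P/9+O(1)$ of its slots, so $Y\ge P/10$. By (2) and (3), $\mathbb E[Z]/\delta\ge\kappa P/10-4R$, which is more than enough.

Now let the frame be dense. Call $f$ *exceptional* if one of the following holds:

- $f+K>P$;
- $[f,f+K)$ is neither contained in nor disjoint from the window of $J$;
- $[f,f+K)$ contains one of the last $800R/\delta$ bad slots of the frame (any bad slot, if there are fewer).

There are $O(KR/\delta)=O(K^5)$ exceptional values. We claim that every other value satisfies
$$\Psi(f)\ge\psi(f)+6R\cdot\mathbf 1[f\text{ is not regular}]-O(1/K).\tag{5}$$
There are three cases.

- If $f$ is not regular, then $[f,f+K)$ contains a bad slot that is followed by at least $800R/\delta$ others. By (3), $\Psi(f)\ge9R\ge\psi(f)+6R$.
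- If $f$ is regular and the window of $J$ contains $[f,f+K)$, then Lemma 6 applies.
- If $f$ is regular and the window of $J$ is disjoint from $[f,f+K)$, consider the block after the one containing $f$. It is perfect, and neither $\tau_2$ nor $\tau_4$ executes in it. So $\mathbb E[Z_{P/3}\mid F=f]\ge2-p\ge1$, and (3) gives $\Psi(f)\ge(1-\delta)/\delta-4R\ge\psi(f)$.

By (3), an exceptional value violates (5) by at most $O(R)$. By Lemma 7, the exceptional values have total probability $O(K^{-2})$. Taking expectations and using Lemma 7 again gives
$$\mathbb E[\Psi(F)]\ge\mathbb E\bigl[\hat\psi+6R\cdot\mathbf 1[F\text{ is not regular}]\bigr]-O(1/K).$$

If $F$ is not regular, the variable on the right is at least $3R\ge c^*+2\gamma$. For regular $F$, note that the set
$$\{j:\ s_j=1\text{ and }s_{j+d}=0\text{ for all }d\in\mathcal M\}$$
is $\mathcal M$-avoiding. Its elements contribute $1$ to the sum defining $\sigma_i$, and all other indices contribute at most $0$. Lemma 3 gives $\sigma_i\le\alpha-1/R$. By Lemma 8, the conditional mean of $\hat\psi$ is at least $c^*+2\gamma-O(R^{-3})$.

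Thus $\mathbb E[\Psi(F)]\ge c^*+\gamma$, and (2) completes the proof. ∎

## V. The Complexity of WCDFP

### A. The Lower Bound

Theorem 2 gives a very small difference in expected idle time per frame. A job with a long window turns it into a large difference in miss probability. Put
$$H=\left\lceil\frac{4P^2}{\varepsilon\delta^2\gamma^2}\right\rceil,$$
and add a lowest-priority task $\tau_6$ with $D_6=T_6=HP$ and deterministic execution time $\lceil Hz^*\rceil$. Let $W$ count the slots that $\tau_1,\dots,\tau_5$ leave in a window of $\tau_6$. By (S), the job misses its deadline exactly when $W<Hz^*$.

**Lemma 9.** *In the Yes case, some pattern and window have $\mathbb E[W]\le Hz^*-H\delta\gamma$. In the No case, every pattern and window have $\mathbb E[W]\ge Hz^*+H\delta\gamma/2$. In both cases, $\operatorname{Var}(W)\le HP^2$.*

*Proof.* In the Yes case, release $\tau_6$ at time $0$ in the pattern of Theorem 2. Its window consists of $H$ frames.

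In the No case, we must also account for time between frames. Consider $K$ consecutive slots outside all frames. Task $\tau_2$ does not execute there. The jobs of $\tau_1,\tau_3,\tau_5$ whose windows meet these slots have total expected execution time at most
$$\left(\frac8{12}+\frac{2+p+\delta}{10}\right)K+O(1)\le0.92K+O(1).$$
At most one window of $\tau_4$ meets them. Independently of the other jobs, its job needs less than $3R$ with probability $\delta$. The expected number of idle slots among these $K$ is therefore at least $\delta(0.08K-3R-O(1))\ge\delta$.

Let $\lambda=(z^*+\delta\gamma)/P$, so that $0<\lambda\le\delta^2\le\delta/K$. A complete frame has expected idle time at least $\lambda P$. An interval of length $\ell$ outside the frames has at least $\delta\lfloor\ell/K\rfloor\ge\lambda(\ell-K)$.

The window of $\tau_6$ consists of complete frames, at most two partial frames, and at most $H+1$ intervals outside the frames. Since $H\ge P$,
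$$\mathbb E[W]\ge\lambda\bigl(HP-2P-(H+1)K\bigr)\ge Hz^*+H\delta\gamma-4\delta^2HK\ge Hz^*+H\delta\gamma/2.$$

Finally, $\Delta_5\le2P$. By Lemma 1, the idle indicators of two slots at distance at least $2P$ are independent. At most $HP\cdot4P$ ordered pairs of slots have a nonzero covariance, and each covariance is at most $1/4$. ∎

**Theorem 3.** *In the model of Section II, for every fixed $\varepsilon\in(0,1/2)$, the $\varepsilon$-gap problem for six tasks is NEXP-hard and strongly NP-hard. The threshold problem is NEXP-complete, both in general and for six tasks.*

*Proof.* By Lemma 9 and Chebyshev's inequality,
$$\mathbb P\bigl(|W-\mathbb E[W]|\ge H\delta\gamma/2\bigr)\le\frac{4P^2}{H\delta^2\gamma^2}\le\varepsilon.$$
Thus $\mathrm{WCDFP}_6\ge1-\varepsilon$ in the Yes case and $\mathrm{WCDFP}_6\le\varepsilon$ in the No case.

The task set lists $q+O(1)$ execution times. All its integers, including numerators and denominators, are bounded by a fixed polynomial in $R$. They are computable in polynomial time from $\mathcal M$, $R$ and $\alpha$. Lemmas 2 and 3 therefore give NEXP-hardness.

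When $N=1$ and all offsets are zero, $R$ is polynomial in $m$. The task set can then be written in unary in polynomial time, which gives strong NP-hardness. The last claim follows from the threshold $1/2$ and Theorem 1. ∎

### B. Further Consequences

Suppose a safe analysis always reports a bound below $1-\varepsilon$ when the true WCDFP is at most $\varepsilon$. Such an analysis solves the gap problem. Even for six tasks, it therefore cannot run in polynomial time. It cannot run in pseudo-polynomial time unless P = NP, or in exponential time unless EXP = NEXP. The same limits apply to approximation within any constant factor.

A worst-case pattern might still have a simple form while being hard to find. The next theorem addresses this possibility. A Boolean circuit *describes* a pattern if, given $i$ and $t$ in binary, it reports whether $\tau_i$ releases at time $r+t$. Here $r$ is the release of the analyzed job and $|t|\le\Delta_k$, which suffices by Lemma 1. Synchronous release and periodic release with arbitrary offsets both have circuits of polynomial size.

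**Theorem 4.** *Suppose that every six-task set has a pattern, described by a circuit of size polynomial in the input length, under which the analyzed job misses with probability at least $\mathrm{WCDFP}_6-1/4$. Then NEXP = PSPACE.*

*Proof.* We solve the $1/5$-gap problem in polynomial space. Enumerate all circuits within the size bound, and discard those that violate an inter-arrival time.

For each remaining circuit, a probabilistic machine can simulate the schedule while storing only the time, the current deadlines and the remaining execution times. It accepts if the analyzed job misses. Whether a polynomial-space probabilistic machine accepts with probability greater than $1/2$ is decidable in polynomial space [10].

If $\mathrm{WCDFP}_6\ge4/5$, some circuit passes this test. If $\mathrm{WCDFP}_6\le1/5$, none does. Theorem 3 completes the proof. ∎

Unless P = NP, the strong hardness in Theorem 3 needs both randomness and abortion.

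**Theorem 5.** *For fixed $k$, $\mathrm{WCDFP}_k$ can be computed exactly in pseudo-polynomial time if (a) all execution times are deterministic, or (b) no job of $\tau_1,\dots,\tau_{k-1}$ can miss its deadline under any pattern. In case (b), some worst-case pattern releases each higher-priority task $\tau_i$ with period exactly $T_i$.*

*Proof.* (a) For each of the $k$ tasks, record its remaining work and the time since its last release, capped at $T_i$. There are pseudo-polynomially many such states. The WCDFP is $1$ if a miss of $\tau_k$ is reachable, and $0$ otherwise.

(b) We adapt the job-shifting argument of [1]. Let the analyzed job have release time $r$ and execution time $c$. Let $A(s,u)$ be the higher-priority work released in $[s,u)$. Since none of it is aborted, the number of slots it leaves before time $u$ is $\max_{0\le t\le u}(t-A(0,t))$. The job therefore misses exactly when some $s\le r$ satisfies
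$$c+A(s,u)>u-s\qquad\text{for all }u\in(r,r+D_k].$$

For each $i<k$, let $a$ be the last release of $\tau_i$ before $r$, or $-\infty$ if there is none. Put $b=\max(r,a+T_i)\in[r,r+T_i)$. Move the jobs released at or after $r$ to $b,b+T_i,\dots$. Move the earlier jobs, in reverse order, to $b-T_i,b-2T_i,\dots$. Add jobs to complete the periodic pattern.

Each moved job keeps its execution time and moves toward $r$ without crossing it. So no $A(s,u)$ with $s\le r<u$ decreases. It suffices to apply Theorem 1 to the $\prod_{i<k}T_i$ choices of offsets. ∎

## VI. Related Work

Probabilistic schedulability analysis is surveyed in [11]. Response-time distributions of periodic systems were computed in [12], and later work on sporadic tasks relied on synchronous release [4]. The refutation and safe bounds of [2] and the busy-period analysis of [3] are closest to this paper. Monte Carlo estimation [13] and faster convolution [14] reduce the cost of evaluating a given scenario or bound. Our result concerns the maximization over scenarios: with six tasks and unary numbers, every single pattern can be evaluated in polynomial time, yet the gap problem is NP-hard.

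For deterministic tasks, computing response times [15] and deciding fixed-priority schedulability [5] are NP-hard. Hardness has also been shown recently for minimizing completion times of stochastic jobs on parallel machines [16], where the scheduling policy is being optimized.

Several ideas in the reduction come from other areas. Choosing a pattern without seeing execution times is a special case of controlling an unobservable Markov decision process, whose succinct versions are known to be highly intractable [17]. Testing an exponentially long object at random positions underlies multi-prover proofs [18]. NEXP-hardness with translation-invariant constraints appears in [19]. Finding the largest density of an $\mathcal M$-avoiding set is Motzkin's problem [20]. The contribution here is to realize such a test with six independent sporadic tasks, and to show that it withstands every legal release pattern.

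## VII. Conclusions

For discrete-time fixed-priority scheduling with constrained deadlines, arbitrary priorities and job abortion, deciding whether the WCDFP exceeds a threshold is NEXP-complete. Six tasks suffice, even when the WCDFP is promised to be close to $0$ or close to $1$. Every safe polynomial-time analysis for the full model is therefore extremely pessimistic on some inputs. Unless NEXP = PSPACE, the critical instant has no general replacement of polynomial circuit size.

Guarantees of precision will require further assumptions on the task set. The complexity remains open for deadline-monotonic priorities, and for systems in which higher-priority jobs are aborted only rarely.
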